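\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dev}{dev}

\title{Learning Near-Optimal Feature Priors\\ for Completing Matrices with Random Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite width neural networks complete a matrix by kernel regression, with a kernel determined by a \emph{feature prior} that the user must supply. We show that the prior can be learned from the incomplete matrix. Suppose that the rows of an $m\times n$ matrix are independent, have bounded kurtosis in every direction, and share an unknown second moment matrix with eigenvalues in $[\gamma,1]$. The positions observed in a row are arbitrary, provided that they do not depend on its values. We analyze a one-pass algorithm, a clipped form of online EM, that feeds each completed row back into the prior. When the observed entries are predicted one at a time, the average log ratio between its mean squared error and that of the best feature prior is $O(\sqrt{n/m}\,\log^{3/2}(e/\gamma))$. This bound needs no rank or incoherence condition and does not depend on how many entries are observed. It is optimal up to the logarithmic factor for $k\ge2$ entries per row, $n\le m\le n^3/k^2$ and $\gamma\le1/(2n)$. Under random sampling it transfers to unobserved entries. If the second moment lies in a known structured family, far fewer rows suffice, which gives guarantees for virtual drug screening with entire columns missing and for image reconstruction. For a single Gaussian image whose covariance lies in a low dimensional family of this kind, we prove that every stationary point of a penalized likelihood predicts most pixels nearly as well as the true covariance does.
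\end{abstract}

\section{Introduction}

Many prediction tasks amount to filling in a partially observed matrix $Y\in\R^{m\times n}$. In a drug screen, the rows are genes and the columns are combinations of a drug and a cell type, most of which were never tested. In a collection of corrupted images, the rows are images and the columns are pixels. Radhakrishnan, Stefanakis, Belkin and Uhler \cite{RSBU} pointed out that low rank is often the wrong objective for these tasks. They proposed to fit the observed entries with an infinitely wide network applied to a fixed matrix $Z$, the \emph{feature prior}. By computing the neural tangent kernel (NTK) \cite{Jacot} and its convolutional version (CNTK), they reduced this to kernel regression within each row, with an $n\times n$ kernel determined by $Z$ and the architecture.

The accuracy of this method rests on the prior. Most priors in \cite{RSBU} are designed by hand, but for densely observed cell types the authors reused the output of another completion algorithm as $Z$. This suggests that a good prior can be obtained from the incomplete matrix alone. Can it be as good as the best prior, and how much data does that take?

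Existing theory does not answer this question. High accuracy guarantees for matrix completion concern matrices that are close to low rank \cite{Kelner,Hariri}, as do the recovery guarantees for recursive feature machines \cite{RBD}. Bounds for arbitrary sampling distributions \cite{SS,Partial} and for covariance estimation with missing data \cite{Lounici} control an additive error, so their sample size grows polynomially as the error to be matched shrinks. Results on kriging with an estimated covariance do compare errors multiplicatively, but they are asymptotic \cite{Stein,PY}.

In this work, we answer the question for matrices whose rows are random with a common second moment $\Sigma$ and bounded kurtosis. Our benchmark is the best linear predictor of each entry given $\Sigma$. It is at least as accurate as the NTK or CNTK for every depth, nonlinearity and feature prior chosen without looking at the row being completed. If the eigenvalues of $\Sigma$ lie in $[\gamma,1]$ and the observed entries are predicted in sequence, a polynomial time algorithm achieves
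\begin{equation}\label{eq:intro}
\text{average of }\ \log\frac{\text{mean squared error with the learned prior}}{\text{mean squared error with the best prior}}=O\Big(\sqrt{\tfrac nm}\,\log^{3/2}\tfrac e\gamma\Big)
\end{equation}
for every pattern of observations chosen independently of the values (Theorem~\ref{thm:main}). We also prove that the rate $\sqrt{n/m}$ cannot be improved when the rows are sparsely observed (Theorem~\ref{thm:lower}).

An order of $n$ rows is needed even when nothing is missing. In this sense, missing entries cost at most logarithmic factors in the number of rows. For example, Eq.~[\ref{eq:intro}] applies with ten observed entries per row, when most pairs of columns are never seen together and the data are far fewer than the parameters of $\Sigma$. To our knowledge, no published result gives a multiplicative comparison with the best prior at this sample size.

\subsubsection*{A Simple Algorithm that Learns the Prior from Completed Rows}

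The algorithm starts from the one-hot prior and passes once over the rows. It completes a row, appends the result to the prior as a new feature, and shrinks the features that were used for the completion. Apart from an eigenvalue clipping step, this is the online EM algorithm \cite{DLR,CM}, and learning a kernel by EM has a long history in collaborative filtering \cite{STY,YZLG}. Our contribution is the guarantee. The likelihood is not concave, and the analysis in \cite{CM} gives only asymptotic convergence to its stationary points. We track the log-determinant divergence between the true kernel and the iterate. Potentials of this kind are familiar from alternating minimization \cite{CT} and online metric learning \cite{ITML}. The main step is to show that, for every set of observed positions, the expected decrease of this potential pays for the excess prediction error, even when the current kernel is wrong by a very large factor.

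\subsubsection*{Fewer Rows through Structured Priors}

We prove Theorem~\ref{thm:main} for general families of priors, assuming that the family contains $\Sigma$. For virtual drug screening, the required number of genes is then linear in the number of cell types and independent of the number of drugs (Corollary~\ref{cor:drug}). For stationary images with a constant fraction of pixels observed, the required number of images depends on the resolution only through $\log(1/\gamma)$ (Corollary~\ref{cor:images}).

Finally, we treat a single image, which is the setting of \cite{RSBU}. If the image is Gaussian and its covariance lies in a low dimensional family, every stationary point of a penalized likelihood is nearly optimal for prediction (Theorem~\ref{thm:single}). The closest result that we know is due to Zwiernik, Uhler and Richards \cite{ZUR}. They show that for linear covariance models the likelihood is concave on a region containing the truth, given a number of complete samples proportional to the dimension. Our statement uses one incomplete sample and covers the whole family.

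\section{Matrix Completion with a Learned Feature Prior}\label{sec:main}

We first define the benchmark. Let $y\in\R^n$ be a row of $Y$, with $\E\,yy^T=\Sigma$. Given the entries in $O\subset[n]$, a positive definite kernel $K$ predicts entry $j\notin O$ by
\[
\hat y_K(j|O)=K_{jO}K_{O}^{-1}y_O ,
\]
where $K_O$ denotes the principal submatrix. The prediction is $0$ if $O$ is empty. We write $R_K(j|O)$ for its mean squared error. Among all linear predictors, the error is smallest for $K=\Sigma$.

\begin{definition}[Regret]
The \textbf{excess} of $K$ is $\ell_K(j|O)=\log\big(R_K(j|O)/R_\Sigma(j|O)\big)\ge0$. A \textbf{mask} is a nonempty list $S=(j_1,\dots,j_k)$ of distinct columns. With $O_i=\{j_1,\dots,j_i\}$, the \textbf{regret} of $K$ on $S$ is
\[
\Reg(K,S)=\sum_{i=0}^{k-1}\ell_K(j_{i+1}|O_i).
\]
\end{definition}

Since every term is nonnegative, a small average excess means that most entries are predicted with nearly optimal mean squared error, however small that error is.

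We use the learned prior with a linear activation, for which the NTK is a multiple of the Gram matrix of the prior. The priors that we learn are linear transformations of a known base prior.

\begin{definition}[Family of priors]
Let $Z$ be a known matrix with $n$ linearly independent columns. Its rows are divided into groups $\omega$ of size $p_\omega c_\omega$, so that a vector $x$ in feature space is a list of matrices $x_\omega\in\R^{p_\omega\times c_\omega}$ (channels by positions). A list $\Theta=(\Theta_\omega)$ of symmetric $p_\omega\times p_\omega$ matrices acts by $(\Theta x)_\omega=\Theta_\omega x_\omega$. For $0<\gamma\le1$, the \textbf{family} consists of the priors $\Theta^{1/2}Z$, with kernels
\[
K_\Theta=Z^T\Theta Z,\qquad \Theta\in\mathcal B=\{\Theta:\ \gamma I\preceq\Theta_\omega\preceq I\text{ for all }\omega\}.
\]
We set $p=\sum_\omega p_\omega$, $\ b=\max_\omega p_\omega c_\omega$, $\ \nu=\sum_\omega p_\omega(p_\omega+1)/2$ and $L=1+\log(1/\gamma)$.
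\end{definition}

Taking $Z=I$ and one group with $p_\omega=n$, $c_\omega=1$ gives the \emph{full family}. It has $p=n$ and contains every kernel with eigenvalues in $[\gamma,1]$. Taking $M$ groups with $p_\omega=1$ gives weighted sums of $M$ given kernels, for instance the NTKs of $M$ architectures. Sections~\ref{sec:drug} and~\ref{sec:images} contain further examples.

\begin{assumption}\label{ass}
Row $y_t$ is observed on a mask $S_t$ of size $k_t$, which may depend arbitrarily on the earlier rows and masks. There is an unknown $\Theta^*\in\mathcal B$ such that, conditionally on $S_t$ and on the earlier rows and masks,
\[
\E\,y_ty_t^T=\Sigma:=K_{\Theta^*},\qquad \E\,(u^Ty_t)^4\le\kappa\,(u^T\Sigma u)^2\quad\text{for all }u\in\R^n .
\]
\end{assumption}

Necessarily $\kappa\ge1$, and Gaussian rows satisfy the condition with $\kappa=3$. For the full family, the lower bound on $\Sigma$ can always be enforced by adding independent $\mathcal N(0,\gamma)$ noise to the entries. This replaces $\kappa$ by $\max(\kappa,3)$, and the benchmark then refers to the noisy rows. Our bounds depend on $\gamma$ only through $L$, so the noise can be at the level of numerical precision.

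\subsection*{Feeding Completed Rows Back into the Prior Matches the Best Prior}

\textit{Algorithm.} Start from $\Theta=I$. For $t=1,\dots,m$, write $S=S_t$, let $Z_S$ consist of the columns of $Z$ in $S$, and do the following.
\begin{enumerate}
\item Complete row $t$ with the kernel $K_t=K_\Theta$.
\item Let $x=\Theta^{1/2}Z_S(K_t)_S^{-1}(y_t)_S$ be the minimum norm weight vector that fits the observed entries. Let $u_1,\dots,u_{k_t}$ be an orthonormal basis of the range of $\Theta^{1/2}Z_S$, and put $U_\omega=\sum_iu_{i,\omega}u_{i,\omega}^T$. This matrix does not depend on the basis.
\item For each $\omega$, compute
\begin{equation}\label{eq:update}
\Theta_\omega^+=\Theta_\omega^{1/2}\big(I+\eta_t\,x_\omega x_\omega^T-\eta_tU_\omega\big)\Theta_\omega^{1/2},
\end{equation}
clip its eigenvalues to $[\gamma,1]$, and take the result as the new $\Theta_\omega$.
\end{enumerate}

For the full family, Eq.~[\ref{eq:update}] reads $K^+=K-\eta_tK_{:,S}K_S^{-1}K_{S,:}+\eta_t\hat y\hat y^T$, where $\hat y$ is the completed row. In terms of the prior, we multiply by $\sqrt{1-\eta_t}$ on the span of the observed columns and append $\sqrt{\eta_t}\,\hat y^T$ as a new row.

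\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, run the algorithm with $\eta_t=\frac1{22\kappa r_t}\min\{1,\sqrt{\kappa pL/T}\}$.
\begin{enumerate}
\item[(a)] With $r_t=k_t$ and $T=m$,
\[
\E\ \frac1m\sum_{t=1}^m\frac{\Reg(K_t,S_t)}{k_t}\ \le\ 46\sqrt{\frac{\kappa\,p\,L^3}{m}} .
\]
\item[(b)] If the total number of observations $N=\sum_tk_t$ is fixed, then with $r_t=b$ and $T=N/b$,
\[
\E\ \frac1N\sum_{t=1}^m\Reg(K_t,S_t)\ \le\ 46\sqrt{\frac{\kappa\,p\,b\,L^3}{N}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) for the full family is Eq.~[\ref{eq:intro}]. The appendix also shows that the second moments need not be exact. If they lie between $\Sigma$ and $(1+\beta)\Sigma$, both bounds increase by at most $2\beta L$.

\subsection*{No Method Can Use Substantially Fewer Rows}

Regret makes sense for any method, linear or not, that predicts each entry from the masks and the entries revealed before it. Its mean squared error is taken conditionally on the earlier rows, the masks and its random seed. The following lower bound is proved in Appendix~\ref{app:lower}.

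\begin{theorem}\label{thm:lower}
Let $2\le k\le n$ and $m\le n^3/k^2$, and let the masks be independent and uniformly random of size $k$. For every method there is a $\Sigma$ with eigenvalues in $[1/(2n),1]$ such that, for independent $\mathcal N(0,\Sigma)$ rows, the expected regret per observed entry is at least $c\min\{1,\sqrt{n/m}\}$. Here $c>0$ is an absolute constant.
\end{theorem}

\subsection*{From Observed Entries to Unobserved Entries}

To draw conclusions about unobserved entries, we need a link between them and the observed ones. A \emph{sampling rule} builds a mask one column at a time. It draws $j_{i+1}$ from a law $\pi_i$ on $[n]\setminus O_i$ that may depend on $j_1,\dots,j_i$ but not on $Y$. The algorithm sees the order of the draws and need not know the rule. We measure accuracy by
\[
\bar\ell_i(K)=\E_{j\sim\pi_i}\,\ell_K(j|O_i).
\]
Under uniform sampling this is the average excess over all $n-i$ columns outside $O_i$, including all unobserved ones. In the next theorem, both the learned prior and the best prior predict from all but at most $k_0$ of the $k$ observed entries of a row.

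\begin{theorem}\label{thm:missing}
Suppose that Assumption~\ref{ass} holds and that the masks have size $k$ and come from sampling rules. Let $\mathcal E$ be the bound in Theorem~\ref{thm:main} for the chosen step size. Let $1\le k_0\le k$, and let $i$ be uniform on $\{k-k_0,\dots,k-1\}$.
\begin{enumerate}
\item[(a)] If the masks are independent, possibly with a different rule for each row, then $\E\,\frac1m\sum_t\bar\ell_i(K_t)\le k\mathcal E/k_0$.
\item[(b)] If all rows share one mask, so that entire columns are missing, then
\[
\E\ \frac1m\sum_{t=1}^m\bar\ell_i(K_t)\ \le\ \frac{2k\mathcal E+19\,\nu L(L+\log k)}{k_0}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:missing}. For the full family, part (b) is vacuous, as it must be: nothing relates a column that is never observed to the others. It becomes useful for the family of the next section.

\section{Virtual Drug Screening with a Learned Feature Prior}\label{sec:drug}

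As in \cite{RSBU}, let the rows be genes, and let the columns be pairs $(a,c)$ of a drug $a$ and one of $q$ cell types $c$. An experiment reveals a whole column. Suppose that we are given $M$ kernels $G_1,\dots,G_M$ on drugs, with positive definite sum. Natural choices are the identity, the constant kernel, and the NTK of a drug embedding. We consider the multi-task kernels \cite{Bonilla}
\begin{equation}\label{eq:drug}
K_\Theta\big((a,c),(a',c')\big)=\sum_{\omega=1}^MG_\omega(a,a')\,\Theta_\omega(c,c'),
\end{equation}
where each $\Theta_\omega$ is the Gram matrix of an unknown embedding of the cell types. If $G_\omega(a,a')=\phi_\omega(a)^T\phi_\omega(a')$, this is the family whose base prior assigns to column $(a,c)$ the matrices $e_c\phi_\omega(a)^T$, with $e_c$ the $c$th standard basis vector. Thus $p=Mq$ and $\nu\le Mq^2$.

With only the identity and constant kernels, no metadata is used. In that case diagonal $\Theta_\omega$ give a shrunken version of the mean over cell type baseline of \cite{RSBU}, while general $\Theta_\omega$ transfer the effect of a drug between cell types. Substituting Theorem~\ref{thm:main}(a) into Theorem~\ref{thm:missing}(b) gives the following.

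\begin{corollary}\label{cor:drug}
Suppose that the genes satisfy Assumption~\ref{ass} for the family in Eq.~[\ref{eq:drug}], and that $k$ experiments are chosen by any sampling rule. Let $0<\epsilon<1$ and $k_0=\lceil\epsilon k\rceil$. There is an absolute constant $C$ such that, if
\[
m\ge C\kappa MqL^3/\epsilon^4\qquad\text{and}\qquad k\ge CMq^2L(L+\log k)/\epsilon^2,
\]
then the expected excess on a new column, as measured in Theorem~\ref{thm:missing}, is at most $\epsilon$.
\end{corollary}

Neither condition involves the number of drugs. In particular, a large screen with a constant number of experiments per drug can be completed nearly as well as if the best cell type embeddings were known.

\section{Image Completion with a Learned Feature Prior}\label{sec:images}

We now let each row be a $w\times w$ image, so that $n=w^2$. All shifts are cyclic.

\subsection*{Application 1: Learning from a Few Corrupted Images}

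The full family would require more images than pixels. However, the CNTKs used in \cite{RSBU} with $s$ downsampling and nearest neighbor upsampling layers are invariant under shifts by multiples of $2^s$, where $2^s$ divides $w$. Suppose that $\Sigma$ has the same invariance.

The joint eigenspaces of these shifts are spanned by Fourier modes and have complex dimension $4^s$. Pairing each with its conjugate splits $\R^n$ into orthogonal subspaces of dimension at most $2\cdot4^s$, each preserved by $\Sigma$. Let the groups of rows of $Z$ be orthonormal bases of these subspaces, with $c_\omega=1$. Then $p=n$ and $b\le2\cdot4^s$, and Theorem~\ref{thm:main}(b) yields the following.

\begin{corollary}\label{cor:images}
Suppose that $m$ images satisfy the moment conditions of Assumption~\ref{ass}, where $\Sigma$ is invariant under shifts by multiples of $2^s$ and has eigenvalues in $[\gamma,1]$. If a fraction $\alpha$ of each image is observed, then the expected regret per observed pixel is at most $46\sqrt{2\cdot4^s\kappa L^3/(\alpha m)}$.
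\end{corollary}

For stationary images we take $s=0$. If the ratio of the extreme eigenvalues is polynomial in $n$, as for a power law spectrum, then $O(\kappa\log^3(n)/(\alpha\epsilon^2))$ corrupted images give average excess $\epsilon$. The power spectrum need not be smooth, and no clean image is required. Theorem~\ref{thm:missing}(a) transfers the bound to randomly missing pixels.

\subsection*{Application 2: Learning from a Single Corrupted Image}

With one image $y$ and one mask $S$, we must reuse the same data at every step. For any family, we therefore consider the penalized negative log-likelihood
\begin{equation}\label{eq:F}
F(\Theta)=\log\det(K_\Theta)_S+y_S^T(K_\Theta)_S^{-1}y_S-\lambda\sum_\omega\log\det\Theta_\omega,\qquad\Theta\in\mathcal B .
\end{equation}
This penalty is used in hierarchical models to avoid singular estimates \cite{Chung}. The function $F$ is not convex in general. We measure stationarity by the computable quantity
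\[
\gap(\Theta)=\max_{\Theta'\in\mathcal B}\langle\nabla F(\Theta),\Theta-\Theta'\rangle,
\]
which vanishes at every local minimum on $\mathcal B$. Since the fitted kernel now depends on $y$, we compare predictions on this very image, and set
\[
\dev_i(\Theta)=\E_{j\sim\pi_i}\min\Big\{1,\ \frac{\big(\hat y_{K_\Theta}(j|O_i)-\hat y_\Sigma(j|O_i)\big)^2}{R_\Sigma(j|O_i)}\Big\}.
\]
For a Gaussian image, $\hat y_\Sigma$ is the conditional mean and so is optimal among all predictors.

\begin{theorem}\label{thm:single}
Let $y\sim\mathcal N(0,\Sigma)$ with $\Sigma=K_{\Theta^*}$ and $\Theta^*\in\mathcal B$. Let the mask have size $k$ and come from any sampling rule, random or deterministic. Let $0<\delta<1$ and $\lambda=240\,\nu\,(L+\log(n/\delta))$. With probability at least $1-\delta$, simultaneously for all $\Theta\in\mathcal B$,
\[
\sum_{i=0}^{k-1}\dev_i(\Theta)\ \le\ 9L\big(\gap(\Theta)+3\lambda p\big).
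\]
\end{theorem}

The proof is in Appendix~\ref{app:single}, which also shows that a point with $\gap(\Theta)\le1$ can be found in a number of gradient steps polynomial in $n$, $\nu$, $1/\gamma$ and $1/\delta$. The bound does not grow with $k$. At any stationary point, the average of $\dev_i$ over the last $\epsilon k$ values of $i$ is thus at most $27L\lambda p/(\epsilon k)$.

\subsection*{Using the Learned Prior to Select an Architecture}

In \cite{RSBU}, architectures and priors are selected by inspecting heatmaps of the CNTK. If the covariance of a Gaussian image is a weighted sum of $M$ candidate CNTKs, then $p=\nu=M$, and Theorem~\ref{thm:single} shows that local optimization finds good weights from about $M^2$ pixels, up to logarithmic factors. One can also avoid listing candidates. Let $w\ge2^{s+1}$ be a multiple of $2^s$. Consider the squares of side $2^{s+1}$ whose corner $v$ lies on the grid of spacing $2^s$, and let $E_v$ extract such a square from an image.

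\begin{prop}\label{prop:cntk}
Consider a network with circular padding, a positively homogeneous Lipschitz activation, and $s$ layers of stride $2$ followed by $s$ nearest neighbor upsampling layers, interleaved with any number of convolutions of any filter size. Suppose that the pixels of its feature prior have Gram matrix $C_2\mathbf 1\mathbf 1^T+(C_1-C_2)I$ with $C_1>C_2\ge0$, as for the i.i.d.\ priors of \cite{RSBU}. Then its CNTK equals
\[
\theta_0\mathbf 1\mathbf 1^T+\sum_vE_v^T\Theta_1E_v\qquad\text{for some }\theta_0\ge0,\ \Theta_1\succeq0 .
\]
\end{prop}

The proof is in Appendix~\ref{app:cntk}. Kernels of this form make up a family with two groups and $p=4^{s+1}+1$, independently of the resolution. After scaling and adding $\gamma(\mathbf 1\mathbf 1^T+4I)$, every CNTK in the proposition belongs to it.

\section{Discussion}

We showed that, for random rows whose second moment lies in a known family, the feature prior of \cite{RSBU} can be learned from the incomplete matrix.
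\begin{itemize}
\item \textbf{General.} The full family imposes no structure on the second moment beyond bounds on its eigenvalues, and the regret bound allows any mask that does not depend on the values in its row.
\item \textbf{Accurate.} The comparison with the best prior is multiplicative and has leading constant one. For the full family and sparsely observed rows, the rate is optimal up to logarithmic factors.
\item \textbf{Flexible.} One analysis covers unstructured, multi-task and convolutional priors.
\end{itemize}

\subsubsection*{Scope of the Guarantees}
Our bounds are averages, so a small fraction of entries may be predicted much worse than by the best prior. Unobserved entries are weighted by the sampling rule, so we make no claim about the interior of a hole that could never have been sampled. The constants are not optimized, and we have not tested the algorithms experimentally.

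\subsubsection*{Future Directions}
It would be valuable to compete with the best member of a structured family that is far from $\Sigma$, and to allow general dependence between genes. We also do not know whether the factors of $L$ can be removed, or whether $p\nu$ in Theorem~\ref{thm:single} can be reduced to the number of parameters $\nu$.

\begin{thebibliography}{99}\small
\bibitem{RSBU} A. Radhakrishnan, G. Stefanakis, M. Belkin, C. Uhler. Simple, fast, and flexible framework for matrix completion with infinite width neural networks. arXiv:2108.00131, 2021.
\bibitem{Jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{Kelner} J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
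\bibitem{RBD} A. Radhakrishnan, M. Belkin, D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. \emph{PNAS}, 2025.
\bibitem{SS} N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{Partial} E. Hazan, A. Kalai, V. Kanade, C. Mohri, Y. J. Sun. Partial matrix completion. arXiv:2208.12063, 2022.
\bibitem{Lounici} K. Lounici. High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli}, 2014.
\bibitem{Stein} M. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
\bibitem{PY} H. Putter, G. A. Young. On the effect of covariance function estimation on the accuracy of kriging predictors. \emph{Bernoulli}, 2001.
\bibitem{DLR} A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{JRSS B}, 1977.
\bibitem{CM} O. Capp\'e, E. Moulines. On-line expectation-maximization algorithm for latent data models. \emph{JRSS B}, 2009.
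\bibitem{STY} A. Schwaighofer, V. Tresp, K. Yu. Learning Gaussian process kernels via hierarchical Bayes. \emph{NeurIPS}, 2004.
\bibitem{YZLG} K. Yu, S. Zhu, J. Lafferty, Y. Gong. Fast nonparametric matrix factorization for large-scale collaborative filtering. \emph{SIGIR}, 2009.
\bibitem{CT} I. Csisz\'ar, G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Suppl.\ 1, 1984.
\bibitem{ITML} J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. \emph{ICML}, 2007.
\bibitem{ZUR} P. Zwiernik, C. Uhler, D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. \emph{JRSS B}, 2017.
\bibitem{Bonilla} E. Bonilla, K. M. Chai, C. Williams. Multi-task Gaussian process prediction. \emph{NeurIPS}, 2007.
\bibitem{Chung} Y. Chung, A. Gelman, S. Rabe-Hesketh, J. Liu, V. Dorie. Weakly informative prior for point estimation of covariance matrices in hierarchical models. \emph{J. Educ.\ Behav.\ Stat.}, 2015.
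\bibitem{GL} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{Zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann.\ Statist.}, 2006.
\bibitem{DFS} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries on Kernel Regression}

Write $\|e\|_K^2=e^TKe$. The prediction error is $y_j-\hat y_K(j|O)=e_K^Ty$, where the \emph{residual vector} $e_K$ minimizes $\|e\|_K$ among vectors supported on $O\cup\{j\}$ with $j$th coordinate $1$. Hence $R_K(j|O)=\|e_K\|_\Sigma^2$. Every kernel $K$ in the family satisfies
\begin{equation}\label{eq:compare}
\gamma K\preceq\Sigma\preceq K/\gamma .
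\end{equation}
For positive definite matrices and for $a>0$, define
\[
D(P,K)=\tr(K^{-1}P-I)-\log\det(K^{-1}P)\ge0,\qquad
\psi(a)=\begin{cases}(a-1)^2&a\le2,\\ 2a-3&a\ge2.\end{cases}
\]
We will use the inequality
\begin{equation}\label{eq:scalar}
a-1-\log a\le L\,\psi(a)\qquad(a\ge\gamma).
\end{equation}
For $a\ge1$, the left side is at most $\psi(a)/2$. For $a=1-u<1$, it equals $\sum_{l\ge2}u^l/l\le u^2\big(\frac12+\log\frac1a\big)$.

\begin{lemma}\label{lem:chol}
Let $K$ be in the family. Then $0\le\ell_K(j|O)\le2\log(1/\gamma)$. Moreover, if $a_1,\dots,a_k$ are the eigenvalues of $K_S^{-1}\Sigma_S$, then $\Reg(K,S)\le L\sum_i\psi(a_i)$.
\end{lemma}

\begin{proof}
By Eq.~[\ref{eq:compare}], $\|e_K\|_\Sigma^2\le\|e_K\|_K^2/\gamma\le\|e_\Sigma\|_K^2/\gamma\le\|e_\Sigma\|_\Sigma^2/\gamma^2$, which gives the first claim.

Let $e_1,\dots,e_k\in\R^S$ be the successive residual vectors of $K$ along $S$. They are $K$-orthogonal and form a triangular matrix with unit diagonal. With $d_i=\|e_i\|_K^2$, we obtain $K_S^{-1}=\sum_ie_ie_i^T/d_i$ and $\det K_S=\prod_id_i$. Let $R_i=\|e_i\|_\Sigma^2$, and let $R_i^*$ be the corresponding error for $\Sigma$. The same argument gives $\det\Sigma_S=\prod_iR_i^*$. Using $u-1\ge\log u$,
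\[
D(\Sigma_S,K_S)=\sum_i\Big(\frac{R_i}{d_i}-1-\log\frac{R_i^*}{d_i}\Big)\ge\sum_i\log\frac{R_i}{R_i^*}=\Reg(K,S).
\]
The left side equals $\sum_i(a_i-1-\log a_i)$ with $a_i\ge\gamma$, so Eq.~[\ref{eq:scalar}] completes the proof.
\end{proof}

\begin{lemma}\label{lem:net}
For $0<\tau\le1$ there is a set $\mathcal N\subset\mathcal B$ with $|\mathcal N|\le(3/(\gamma\tau))^\nu$ and the following property. For every $\Theta\in\mathcal B$ there is $\Theta'\in\mathcal N$ such that their kernels satisfy $K'\preceq(1+\tau)K$ and $K\preceq(1+\tau)K'$, and for all $j$ and $O$,
\[
\|e_K-e_{K'}\|_\Sigma\le\frac{\sqrt{3\tau}}\gamma\min\{\|e_K\|_\Sigma,\|e_{K'}\|_\Sigma\}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal B$ lies in the unit ball of the norm $\max_\omega\|\Theta_\omega\|_{\rm op}$ on a space of dimension $\nu$. By the volume bound it has a $\gamma\tau$-net of the stated size. This gives the two matrix inequalities, since $\Theta,\Theta'\succeq\gamma I$. By minimality,
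\[
\|e_{K'}\|_K^2\le(1+\tau)\|e_{K'}\|_{K'}^2\le(1+\tau)\|e_K\|_{K'}^2\le(1+\tau)^2\|e_K\|_K^2 .
\]
The Pythagorean theorem then gives $\|e_K-e_{K'}\|_K^2\le3\tau\|e_K\|_K^2$. Now apply Eq.~[\ref{eq:compare}] to both sides, and repeat the argument with $K$ and $K'$ exchanged.
\end{proof}

\section{Proof of the Regret Bound}\label{app:main}

We use the potential $\Phi(\Theta)=\sum_\omega D(\Theta^*_\omega,\Theta_\omega)$, which satisfies $\Phi(I)\le pL$. In this section, norms and inner products of matrices are Frobenius.

Clipping does not increase $\Phi$. Indeed, in an eigenbasis of $\Theta_\omega^+$ with eigenvalues $\theta_l$, the divergence equals $\sum_l(\sigma_l/\theta_l+\log\theta_l)$ up to a constant, where $\sigma_l\in[\gamma,1]$ are the diagonal entries of $\Theta_\omega^*$. Each term decreases as $\theta_l$ moves toward $\sigma_l$. It therefore suffices to study Eq.~[\ref{eq:update}].

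\begin{lemma}\label{lem:step}
Fix $\Theta\in\mathcal B$ and a mask $S$ of size $k$, and let $y$ have the moments in Assumption~\ref{ass}. Let $r\ge\min(b,k)$ and $0<\eta\le1/(22\kappa r)$. Write $K=K_\Theta$, and let $a_1,\dots,a_k$ be the eigenvalues of $K_S^{-1}\Sigma_S$. Then $\Theta^+\succ0$ and
\[
\E\,\Phi(\Theta^+)-\Phi(\Theta)\le-\frac\eta2\sum_i\psi(a_i)+14\,\kappa\eta^2rk .
\]
\end{lemma}

\begin{proof}
Put $A=\Theta^{-1/2}\Theta^*\Theta^{-1/2}$, $\ H_\omega=I-\eta U_\omega$, $\ B_\omega=H_\omega+\eta x_\omega x_\omega^T$ and $\rho=\eta r\le1/22$.

\textit{Step 1: Two orthonormal systems.} The map $V=\Theta^{1/2}Z_SK_S^{-1/2}$ is an isometry onto the range of $\Theta^{1/2}Z_S$. Moreover, $x=VK_S^{-1/2}y_S$ and $V^TAV=K_S^{-1/2}\Sigma_SK_S^{-1/2}$. Let $u_i$ be the images under $V$ of an orthonormal eigenbasis of this matrix. Then $\langle u_i,Au_l\rangle=a_i\delta_{il}$, so the vectors $w_i=A^{1/2}u_i/\sqrt{a_i}$ are also orthonormal. We have
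\[
x=\sum_i\sqrt{a_i}\,g_iu_i,\qquad A^{1/2}x=\sum_ia_ig_iw_i,
\]
where the $g_i$ are linear functions of $y$ with $\E\,g_ig_l=\delta_{il}$. Group $\omega$ is a subspace of dimension at most $b$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\tr U_\omega=\sum_i\|u_{i,\omega}\|^2\le r,\qquad\sum_i\|w_{i,\omega}\|^2\le r .
\end{equation}
In particular $H_\omega\succeq(1-\rho)I$, so $\Theta^+\succ0$ and $H_\omega^{-1}\preceq I+\frac\eta{1-\rho}U_\omega$. The change in potential is
\begin{equation}\label{eq:change}
\Phi(\Theta^+)-\Phi(\Theta)=\sum_\omega\Big[\tr A_\omega(B_\omega^{-1}-I)+\log\det B_\omega\Big].
\end{equation}

\textit{Step 2: A bound on the inverse.} Fix a group and drop the index $\omega$. Let $\zeta$ be any matrix of the same shape as $x$, and put $W=A^{1/2}-\eta x\zeta^T$. With $G=[H^{1/2},\ \sqrt\eta\,x]$ we have
\[
B=GG^T,\qquad A^{1/2}=G\begin{bmatrix}H^{-1/2}W\\ \sqrt\eta\,\zeta^T\end{bmatrix}.
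\]
Since $G^TB^{-1}G$ is an orthogonal projection,
\[
\tr(AB^{-1})\le\|H^{-1/2}W\|^2+\eta\|\zeta\|^2\le\|W\|^2+\tfrac\eta{1-\rho}\|U^{1/2}W\|^2+\eta\|\zeta\|^2 .
\]
The first two norms on the right satisfy
\begin{align*}
\|W\|^2&\le\tr A-2\eta\langle\zeta,A^{1/2}x\rangle+\eta^2\|x\|^2\|\zeta\|^2,\\
\|U^{1/2}W\|^2&\le(1+\rho)\tr(AU)+(1+1/\rho)\,\eta^2r\,\|x\|^2\|\zeta\|^2 ,
\end{align*}
where we used $U\preceq rI$. Substituting, we obtain
\begin{equation}\label{eq:inverse}
\frac{\tr A(B^{-1}-I)}\eta\le\frac{1+\rho}{1-\rho}\tr(AU)-2\langle\zeta,A^{1/2}x\rangle+\|\zeta\|^2+\frac{2\eta}{1-\rho}\|x\|^2\|\zeta\|^2 .
\end{equation}

\textit{Step 3: Choice of $\zeta$.} We apply Eq.~[\ref{eq:inverse}] in each group to the corresponding component of
\[
\zeta=\sum_if_ig_iw_i,\qquad f_i=\min(a_i,2).
\]
The truncation controls the quartic term even when some $a_i$ are very large. The coordinates of $x$ and $\zeta$ are linear in $y$. By Cauchy--Schwarz, the fourth moment condition and Eq.~[\ref{eq:bessel}],
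\begin{equation}\label{eq:quartic}
\E\sum_\omega\|x_\omega\|^2\|\zeta_\omega\|^2\le\kappa\sum_\omega\Big(\sum_ia_i\|u_{i,\omega}\|^2\Big)\Big(\sum_if_i^2\|w_{i,\omega}\|^2\Big)\le4\kappa r\sum_ia_i .
\end{equation}
We also have $\sum_\omega\tr(A_\omega U_\omega)=\sum_ia_i$ and
\[
\sum_\omega\log\det B_\omega\le\sum_\omega\tr(B_\omega-I)=\eta\sum_i(a_ig_i^2-1).
\]
Combining these with Eqs.~[\ref{eq:change}] and [\ref{eq:inverse}] yields
\begin{equation}\label{eq:drift}
\frac{\E\,\Phi(\Theta^+)-\Phi(\Theta)}\eta\le\sum_i\Big[a_i-1+(a_i-2f_ia_i+f_i^2)\,\E g_i^2\Big]+\frac{(2+8\kappa)\rho}{1-\rho}\sum_ia_i .
\end{equation}
Since $\E g_i^2=1$, the bracket equals $-\psi(a_i)$. The coefficient of the last sum is at most $11\kappa\rho\le1/2$. Finally, $a\le\psi(a)+5/4$ for all $a>0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts, $r_t\ge\min(b,k_t)$ and $\sum_tk_t/r_t=T$, and the claim is that
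\[
\E\sum_t\frac{\Reg(K_t,S_t)}{r_t}\le46L\sqrt{\kappa pLT}.
\]
If $T<\kappa pL$, this follows from $\ell_K\le2L$. Otherwise $\eta_t=\theta/(22\kappa r_t)$ with $\theta=\sqrt{\kappa pL/T}\le1$. Apply Lemma~\ref{lem:step} conditionally on $S_t$ and the earlier rows and masks, and sum over $t$. Using $\Phi\ge0$, $\Phi(I)\le pL$ and Lemma~\ref{lem:chol}, we get
\[
\frac1{2L}\,\E\sum_t\eta_t\Reg(K_t,S_t)\le pL+14\kappa\,\E\sum_t\eta_t^2r_tk_t .
\]
Hence $\E\sum_t\Reg(K_t,S_t)/r_t\le L\big(44\kappa pL/\theta+\frac{14}{11}\theta T\big)\le46L\sqrt{\kappa pLT}$.
\end{proof}

\textbf{Remark.} Suppose that the conditional second moment of row $t$ is $\Sigma_t$, with $\Sigma\preceq\Sigma_t\preceq(1+\beta)\Sigma$, and keep the fourth moment condition as stated. Then Eq.~[\ref{eq:quartic}] is unchanged and $\E g_i^2\in[1,1+\beta]$. Since $a_i-2f_ia_i+f_i^2\le1/4$, the right side of Eq.~[\ref{eq:drift}] grows by at most $\beta k/4$, which adds $\beta L/2$ to the bounds. Measuring the excess with $\Sigma_t$ in place of $\Sigma$ adds at most $\beta$ more.

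\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} by averaging over a random $\Sigma$ and using the van Trees argument \cite{GL}. Let $d=\lceil k\max\{1,\sqrt{m/n}\}\rceil$, so that $k\le d\le n$ and $mk^2\le nd^2$. Let $V\in\R^{n\times d}$ have rows $v_1,\dots,v_n$ and independent entries with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has mean $0$, variance $\frac13-\frac2{\pi^2}>\frac18$ and Fisher information $\pi^2$. Set
\[
\Sigma_{jj}=2,\qquad\Sigma_{jl}=v_j^Tv_l/d\quad(j\ne l).
\]
Then $\Sigma-VV^T/d\succeq I$ and $\tr\Sigma=2n$, so $\Sigma/(2n)$ has eigenvalues in $[1/(2n),1]$. Rescaling does not affect regret, so we work with $\Sigma$.

Fix a row $t$ and its mask, and consider the prediction of entry $j$ from a nonempty set $O$ of earlier entries. Let $V_O$ consist of the rows of $V$ in $O$, and let $V_{-j}$ consist of all rows other than $v_j$.

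\textit{Reduction to estimating $v_j$.} The conditional mean of $y_j$ is $v_j^Tz$, where $z=V_O^T\Sigma_O^{-1}y_O/d$. The law of $y_O$, the map from $y_O$ to $z$, and the matrix
\[
Q=\E\,zz^T=V_O^T\Sigma_O^{-1}V_O/d^2
\]
depend only on $V_{-j}$. The prediction of the method is a function of $y_O$, which we may assume to be square integrable. Let $\hat v^Tz$ be its $L^2$ projection onto the convex set $\{v^Tz:v\in[-1,1]^d\}$. Then $\hat v$ is a function of $V_{-j}$, the masks, the seed and the observed entries of earlier rows. The mean squared error of the method is at least $R_\Sigma(j|O)+X$, where $X=(\hat v-v_j)^TQ(\hat v-v_j)$.

For each $v$ in the cube, $v^TQv$ is the variance of the conditional mean of a variable of variance $2$. Hence $X\le8$. As $R_\Sigma(j|O)\le2$, the excess is at least $\log(1+X/2)\ge X/5$.

\textit{The van Trees inequality.} Condition on $V_{-j}$, the masks and the seed. Let $\xi$ be the gradient in $v_j$ of the logarithm of the joint density of $v_j$ and the observed entries of earlier rows. The density of $v_j$ vanishes on the boundary of the cube, so integration by parts gives $\E\,(\hat v-v_j)\xi^T=I$. Removing the conditioning and applying Cauchy--Schwarz,
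\begin{equation}\label{eq:vt}
(\E\tr Q)^2\le\E X\cdot\E\,\xi^TQ\xi .
\end{equation}

An earlier row with mask $S\ni j$ has Fisher information $\frac12\tr(\Sigma_S^{-1}\dot\Sigma_S\Sigma_S^{-1}\dot\Sigma_S)$ in a direction $u$, where $\dot\Sigma$ is the derivative in that direction. Since $\Sigma\succeq I$, this is at most $\sum_{l\in S\setminus\{j\}}(u^Tv_l)^2/d^2$. Other rows carry no information. A given pair of columns lies in a mask with probability at most $k^2/n^2$. Averaging over the earlier masks, on which $Q$ does not depend, and using $mk^2\le nd^2$, we get
\[
\E[\xi\xi^T\mid V_{-j}]\preceq\pi^2I+\frac1n\sum_{l\ne j}v_lv_l^T .
\]
Now $Q\preceq V_O^TV_O/d^2$, and $\E(v_a^Tv_l)^2$ is at most $d$ for $a\ne l$ and at most $d^2$ for $a=l$. Therefore
\[
\E\,\xi^TQ\xi\le\frac{\pi^2|O|}d+\frac{|O|(nd+d^2)}{nd^2}\le\frac{12|O|}d .
\]

Next let $G=V_OV_O^T/d$. We have $\E\tr G\ge|O|/8$ and $\E\tr(\Sigma_OG)\le2|O|+|O|^2/d\le3|O|$. By Cauchy--Schwarz,
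\[
\E\tr Q=\frac{\E\tr(\Sigma_O^{-1}G)}d\ge\frac{(\E\tr G)^2}{d\,\E\tr(\Sigma_OG)}\ge\frac{|O|}{192\,d}.
\]
Eq.~[\ref{eq:vt}] now gives $\E X\ge|O|/(12\cdot192^2\,d)$. The average of $|O|$ along a mask is $(k-1)/2\ge k/4$, and $d\le2k\max\{1,\sqrt{m/n}\}$. So the claimed bound holds on average over $V$, and hence for some $V$. \qed

\section{Proofs for Unobserved Entries and Columns}\label{app:missing}

We prove Theorem~\ref{thm:missing}. Since $\bar\ell_i\ge0$, its average over $k_0$ values of $i$ is at most $\frac1{k_0}\sum_{i<k}\bar\ell_i$. By Theorem~\ref{thm:main}, $\E\frac1m\sum_t\Reg(K_t,S_t)\le k\mathcal E$.

(a) The kernel $K_t$ is independent of $S_t$. Hence $\E\sum_{i<k}\bar\ell_i(K_t)=\E\Reg(K_t,S_t)$, and the claim follows.

(b) Now $K_t$ depends on the common mask $S$, so we need a bound that is uniform over the family. Put
\[
X(\Theta)=\sum_{i<k}\bar\ell_i(K_\Theta)-2\Reg(K_\Theta,S).
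\]
Fix $\Theta$ and write $K=K_\Theta$. Since $\ell_K\in[0,2L]$ and $e^{-u}\le1-u/2$ on $[0,1]$,
\[
\E\big[e^{-\ell_K(j_{i+1}|O_i)/(2L)}\mid j_1,\dots,j_i\big]\le e^{-\bar\ell_i(K)/(4L)} .
\]
Iterating gives $\E\,e^{X(\Theta)/(4L)}\le1$. Let $\mathcal N$ be the set from Lemma~\ref{lem:net} with $\tau=\gamma^2/(12k^2)$, so that $\log|\mathcal N|\le4\nu(L+\log k)$. By Jensen's inequality, $\E\max_{\mathcal N}X\le4L\log|\mathcal N|$. Passing from $\Theta$ to $\Theta'\in\mathcal N$ changes every excess by at most $2\sqrt{3\tau}/\gamma=1/k$, and hence changes $X$ by at most $3$. Therefore
\[
\E\sup_{\Theta\in\mathcal B}X(\Theta)\le16\,\nu L(L+\log k)+3\le19\,\nu L(L+\log k).
\]
The claim follows from $\sum_{i<k}\bar\ell_i(K_t)\le2\Reg(K_t,S)+\sup_\Theta X(\Theta)$. \qed

\section{Proofs for a Single Image}\label{app:single}

To prove Theorem~\ref{thm:single}, we first show that a nearly stationary point has nearly the likelihood of $\Theta^*$. We then convert likelihood into prediction accuracy by a standard Hellinger argument; see, e.g., \cite{Zhang}.

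Given the mask, $g=\Sigma_S^{-1/2}y_S$ is standard Gaussian. For $\Theta\in\mathcal B$, let $P=\Sigma_S^{1/2}(K_\Theta)_S^{-1}\Sigma_S^{1/2}$, with eigenvalues $a_i\in[\gamma,1/\gamma]$ and operator norm $\|P\|$. Define
\[
\Psi(\Theta)=g^T(P^2-P)g-\tr(P-I),\qquad\Gamma(\Theta)=g^T(P-I)g-\log\det P .
\]
The likelihood ratio of $\Theta$ against $\Theta^*$ is $e^{-\Gamma/2}$. Let $\bar a=\sum_\omega\tr(\Theta_\omega^{-1}\Theta_\omega^*)$. Then $\Theta^*\preceq\bar a\,\Theta$, so $\|P\|\le\bar a$. Differentiating Eq.~[\ref{eq:F}] gives
\begin{equation}\label{eq:gap}
\gap(\Theta)\ge\langle\nabla F(\Theta),\Theta-\Theta^*\rangle=\Psi(\Theta)+\lambda(\bar a-p)\ge\Psi(\Theta)+\lambda(\|P\|-p).
\end{equation}
Throughout, let $z=\lambda/40=6\nu(L+\log(n/\delta))$.

\textit{Step 1: The gradient controls the likelihood.} We claim that for fixed $\Theta$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:one}
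\Psi(\Theta)\ge\frac{\Gamma(\Theta)}{2L}-20z(1+\|P\|).
\end{equation}
Let $c(a)=\psi(a)+(1-\frac1{2L})(a-1)$, and let $g_i$ be the coordinates of $g$ in an eigenbasis of $P$. Using $\psi(a)\le(a-1)^2$ and then Eq.~[\ref{eq:scalar}],
\begin{align*}
\Psi-\frac\Gamma{2L}&\ge\sum_ic(a_i)(g_i^2-1)+\sum_i\Big[\psi(a_i)-\frac{a_i-1-\log a_i}{2L}\Big]\\
&\ge\sum_ic(a_i)(g_i^2-1)+\frac12\sum_i\psi(a_i).
\end{align*}
For $a\le2$ we have $c(a)=(a-1)(a-\frac1{2L})$, and for $a\ge2$ we have $0\le c(a)\le3a-4$. In both cases $c(a)\ge-1/4$ and $c(a)^2\le5(1+a)\psi(a)$. For $u\ge-1/4$,
\[
\log\E\,e^{-u(g_i^2-1)}=u-\tfrac12\log(1+2u)\le2u^2 .
\]
Apply the Chernoff bound, conditionally on the mask, with $\theta=1/(20(1+\|P\|))$. With probability at least $1-e^{-z}$,
\[
-\sum_ic(a_i)(g_i^2-1)\le2\theta\sum_ic(a_i)^2+\frac z\theta\le\frac12\sum_i\psi(a_i)+20z(1+\|P\|).
\]
This proves Eq.~[\ref{eq:one}].

\textit{Step 2: The likelihood controls the predictions.} We claim that for fixed $\Theta$, with probability at least $1-e^{-z}$,
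\begin{equation}\label{eq:two}
\sum_{i<k}\dev_i(\Theta)\le17\big(\Gamma(\Theta)/4+z\big).
\end{equation}
Two Gaussian densities $q_1,q_2$ with variances $\sigma_1^2,\sigma_2^2$ and means at distance $\mu$ satisfy
\[
\int\sqrt{q_1q_2}=\Big(\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\Big)^{1/2}\exp\Big(-\frac{\mu^2}{4(\sigma_1^2+\sigma_2^2)}\Big)\le1-\frac{\min\{1,\mu^2/\sigma_1^2\}}{17}.
\]
Indeed, if $\sigma_2^2\le3\sigma_1^2$, the exponential factor is at most $e^{-\mu^2/(16\sigma_1^2)}$, and $e^{-u/16}\le1-u/17$ on $[0,1]$. Otherwise the first factor is at most $(\sqrt3/2)^{1/2}<16/17$.

Now $e^{-\Gamma/4}$ is the product over $i$ of the square roots of the conditional likelihood ratios for entry $j_{i+1}$. Given the first $i$ positions and their values, the next factor has expectation at most $1-\dev_i/17\le e^{-\dev_i/17}$. Hence $\E\exp(\sum_i\dev_i/17-\Gamma/4)\le1$, and Markov's inequality gives Eq.~[\ref{eq:two}].

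\textit{Step 3: Uniformity in $\Theta$.} Take $\mathcal N$ from Lemma~\ref{lem:net} with $\tau=\gamma^4\delta/(40n^3)$. Then $|\mathcal N|e^{-z}\le\delta/3$. With probability at least $1-\delta$, Eqs.~[\ref{eq:one}] and [\ref{eq:two}] hold on all of $\mathcal N$ and, by Markov's inequality, $\|g\|^2\le\|\Sigma^{-1/2}y\|^2\le3n/\delta$. We work on this event.

Let $\Theta\in\mathcal B$, and let $\Theta'\in\mathcal N$ be as in Lemma~\ref{lem:net}. Then $\|P-P'\|\le\tau/\gamma$ and $\|P'\|\le2\|P\|$, and
\[
|\Psi(\Theta)-\Psi(\Theta')|\le\frac{3\tau\|g\|^2}{\gamma^2}+\frac{k\tau}\gamma\le1,\qquad|\Gamma(\Theta)-\Gamma(\Theta')|\le\frac{\tau\|g\|^2}\gamma+k\tau\le1 .
\]
By Lemmas~\ref{lem:chol} and~\ref{lem:net}, the two predictions of any entry differ by at most
\[
\|e_K-e_{K'}\|_\Sigma\,\|\Sigma^{-1/2}y\|\le\frac{\sqrt{3\tau}}{\gamma^2}\sqrt{\frac{3n}\delta}\sqrt{R_\Sigma(j|O)}\le\frac{\sqrt{R_\Sigma(j|O)}}{2n}.
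\]
Since $u\mapsto\min\{1,u^2\}$ is $2$-Lipschitz, $\sum_i\dev_i$ changes by at most $1$.

Eq.~[\ref{eq:one}] at $\Theta'$ now gives $\Psi(\Theta)\ge\Gamma(\Theta)/(2L)-2-\lambda(1+\|P\|)$. When this is inserted into Eq.~[\ref{eq:gap}], the terms in $\|P\|$ cancel, which is the purpose of the penalty. We obtain
\[
\Gamma(\Theta)\le2L\big(\gap(\Theta)+2+\lambda(p+1)\big)\le2L\big(\gap(\Theta)+3\lambda p\big).
\]
Finally, Eq.~[\ref{eq:two}] at $\Theta'$ gives
\[
\sum_{i<k}\dev_i(\Theta)\le\frac{17}4\Gamma(\Theta)+17z+6\le9L\big(\gap(\Theta)+3\lambda p\big),
\]
since $17z+6\le\frac32\lambda$. This completes the proof. \qed

\textbf{Remark.} Along any segment in $\mathcal B$, parametrized by $[0,1]$, the second derivative of $F$ is at most $\Lambda=\lambda p/\gamma^2+2\|g\|^2/\gamma^3$. While $\gap(\Theta)>1$, moving a fraction $1/\Lambda$ of the way toward the maximizer in the definition of the gap lowers $F$ by at least $1/(2\Lambda)$. That maximizer is obtained from an eigendecomposition of $\nabla F$. The range of $F$ on $\mathcal B$ has length at most $(k+\lambda p)L+\|g\|^2/\gamma$. On the event above, the number of steps is therefore polynomial in $n$, $\nu$, $1/\gamma$ and $1/\delta$.

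\section{A Family Containing the CNTKs of Encoder--Decoder Networks}\label{app:cntk}

We prove Proposition~\ref{prop:cntk}. By the recursions in \cite[Appendices J--L]{RSBU}, the CNTK is obtained from the Gram matrix of the prior by the following operations:
\begin{enumerate}
\item nonnegative linear combinations, entrywise products, and simultaneous shifts of both arguments;
\item restriction to the pixels with even coordinates (downsampling), and composition with $(i,j)\mapsto(\lfloor i/2\rfloor,\lfloor j/2\rfloor)$ in both arguments (upsampling);
\item entrywise application of the dual activation or its derivative, after normalization by the diagonal.
\end{enumerate}
All of these keep the diagonal constant, so the normalization is a scalar multiplication. The dual activation and its derivative are power series with nonnegative coefficients that converge on $[-1,1]$ \cite{DFS}.

Let $\mathcal C_l$ be the set of kernels $\theta\mathbf 1\mathbf 1^T+\sum X$, where $\theta\ge0$ and each $X$ is positive semidefinite and supported on a square of side $l$. This is a convex cone. It is closed, because there are finitely many squares and the trace bounds every summand. It is preserved by shifts and, by the Schur product theorem, by entrywise products. It is therefore preserved by operations 1 and 3. The Gram matrix of the prior lies in $\mathcal C_1$, downsampling preserves $\mathcal C_1$, and upsampling maps $\mathcal C_l$ into $\mathcal C_{2l}$. Hence the CNTK lies in $\mathcal C_{2^s}$.

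Before the first upsampling, all kernels are invariant under every shift. Each upsampling doubles the period, and operations 1 and 3 keep it. So the CNTK is invariant under shifts by multiples of $2^s$.

Every square of side $2^s$ lies in one of the squares extracted by the maps $E_v$. The CNTK thus equals $\theta_0\mathbf 1\mathbf 1^T+\sum_vE_v^TX_vE_v$ with $X_v\succeq0$. Averaging this identity over all shifts by multiples of $2^s$ leaves the CNTK unchanged and replaces each $X_v$ by their mean, which we take as $\Theta_1$. \qed

\end{document}
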